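\documentclass{article}
\usepackage{amsmath,amssymb}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{example}{Example}
\newenvironment{proof}{\par\noindent\textit{Proof.}\ }{\hfill$\Box$\par\medskip}
\newcommand{\ba}{\boldsymbol{\alpha}}
\newcommand{\Id}{\mathrm{Id}}

\begin{document}

\title{Betweenness in place of additivity in streaming problems}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Berganti\~{n}os and Moreno-Ternero characterized the decomposable popularity indices for music streaming platforms by additivity and null artists. We replace additivity by betweenness: when two markets merge, each artist's revenue share lies between its two former values, strictly so if they differ. Suppose that there are at least three artists and that some infinite set of potential users is treated anonymously. We show that betweenness and null artists then hold if and only if shares result from applying to a decomposable index a map from an explicit finite-dimensional family, built from elliptic functions and their degenerations. No continuity is assumed. If equal artists are also treated equally, rewards are proportional to a decomposable index. We also characterize, with no separate anonymity axiom, the rewards of user-independent decomposable indices (for at least three artists) and of aggregate-invariant ones (for any number of artists).
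\end{abstract}

\newpage

\section{Introduction}

Streaming is now the main source of revenue for recorded music. A platform collects subscriptions in many markets, such as countries or subscription plans, and must divide the proceeds among artists. It can settle its accounts market by market or pool several markets first. An artist who obtains $25\%$ of the revenue in each of two markets would expect $25\%$ when they are pooled. Some methods recently adopted in the industry fail this test.

A growing literature studies how this revenue should be divided (e.g., Alaei et al., 2022; Gon\c{c}alves-Dosantos et al., 2024; Berganti\~{n}os and Moreno-Ternero, 2025a, 2025b; Ghosh et al., 2025). Its best-known methods are \textit{pro-rata}, which pays in proportion to total streams, and \textit{user-centric}, which divides each subscription in proportion to the subscriber's streams. Both come from \textit{decomposable} indices, which add up scores given by individual users. Berganti\~{n}os and Moreno-Ternero (2025c) show that these are the indices that are additive across markets and assign zero to artists without streams. Additivity is close to that conclusion, and it restricts the level of the index, whereas artists only receive the rewards.

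We ask what follows from the ordinal requirement that pooling should leave each artist with an intermediate share. We answer this question for three or more artists, keeping the axiom on artists without streams and adding a weak form of anonymity for users. Shares must be computed from a decomposable index, although not necessarily in proportion to it, and we find all the possible formulas. Equal treatment of equal artists leaves only the proportional one. The two sub-families of decomposable indices in the main theorem of Berganti\~{n}os and Moreno-Ternero (2025c) are also recovered without additivity.

Section 2 sets out the model and the axioms, and Section 3 states the results. Section 4 relates them to earlier work, and Section 5 to industry practice. Section 6 contains final remarks. All proofs are in the Appendix.

\section{Streaming problems}

\subsection{Preliminaries}

The model is due to Berganti\~{n}os and Moreno-Ternero (2025a). None of our axioms varies the set of artists, so we fix it as $N=\{1,\dots,n\}$. The set $\mathbb{M}$ of potential users is infinite. A \textbf{streaming problem} is a triple $A=(N,M,t)$, where $M\subset\mathbb{M}$ is a finite set of $m\geq1$ users and $t_{ij}\in\mathbb{Z}_+$ is the number of times user $j$ streamed artist $i$. Each user's \textbf{profile} $t_{.j}=(t_{ij})_{i\in N}$ is nonzero. We write $T_i(A)=\sum_{j\in M}t_{ij}$.

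Two problems $A$ and $B$ are \textbf{disjoint} if they have no user in common. In that case $A+B$ is the problem containing the users of both, with their profiles.

Let $e_i$ be the $i$-th unit vector. A user with profile $e_i$ is \textbf{devoted} to $i$. A problem is \textbf{simple} if each of its users is devoted to some artist.

\subsection{Indices}

An \textbf{index} $I$ assigns to each problem $A$ a vector $I(A)\in\mathbb{R}^N_+\setminus\{0\}$. The \textbf{share} of artist $i$ is
\[
s_i(A)=\frac{I_i(A)}{\sum_{k\in N}I_k(A)},
\]
and the artist's \textbf{reward} is $m\,s_i(A)$. Two indices are \textbf{equivalent} if they yield the same rewards in every problem.

An index $D$ is \textbf{decomposable} if
\[
D_i(N,M,t)=\sum_{j\in M}d(i,j,t_{.j})
\]
for some function $d\geq0$ with $d(i,j,x)=0$ whenever $x_i=0$. It is \textbf{user independent} if $d(i,j,x)$ depends only on $i$ and $x_i$. It is \textbf{aggregate invariant} if $\sum_i d(i,j,x)$ depends on neither $j$ nor $x$. The pro-rata index, $d(i,j,x)=x_i$, has the first property. The user-centric index, $d(i,j,x)=x_i/\sum_kx_k$, has the second.

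\subsection{Axioms}

Five axioms are taken from the literature. Below, $A^{-j}$ is the problem $A$ without user $j$.

\medskip
\textbf{Additivity.} For disjoint $A$ and $B$, $I(A+B)=I(A)+I(B)$.

\textbf{Null artists.} If $T_i(A)=0$, then $I_i(A)=0$.

\textbf{Symmetry.} If $t_{ij}=t_{kj}$ for all $j\in M$, then $I_i(A)=I_k(A)$.

\textbf{Equal individual impact of similar users.} If $t_{ij}=t_{ij'}$, then $I_i(A^{-j})=I_i(A^{-j'})$.

\textbf{Equal global impact of users.} For $j,j'\in M$, $\sum_iI_i(A^{-j})=\sum_iI_i(A^{-j'})$.
\medskip

Our substitute for additivity concerns one artist at a time. Formally,

\medskip
\textbf{Betweenness.} For disjoint $A$ and $B$ and each $i\in N$, either $s_i(A)=s_i(A+B)=s_i(B)$, or $s_i(A+B)$ lies strictly between $s_i(A)$ and $s_i(B)$.
\medskip

Additivity makes $s(A+B)$ a strict convex combination of $s(A)$ and $s(B)$, so it implies betweenness. Betweenness does not ask for the weights of that combination to be the same for all artists.

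The next axiom requires a supply of interchangeable users. Formally,

\medskip
\textbf{Minimal anonymity.} There is an infinite set $\mathbb{M}_0\subset\mathbb{M}$ such that $s(A)=s(B)$ for all simple problems $A$ and $B$ with users in $\mathbb{M}_0$ and $T(A)=T(B)$.
\medskip

Every index that ignores the names of users satisfies it. The axiom is silent on users outside $\mathbb{M}_0$ and on problems that are not simple. In particular, on any given finite population of users, every decomposable index agrees with a decomposable index that satisfies it.

Finally, equal global impact of users places no restriction on rewards, because any index satisfies it once rescaled to add up to $m$. We use a counterpart for shares: removing either half of the users moves shares by the same total amount. Formally,

\medskip
\textbf{Equal global impact on shares.} For disjoint $A$ and $B$ with the same number of users,
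\[
\sum_{i\in N}|s_i(A+B)-s_i(A)|=\sum_{i\in N}|s_i(A+B)-s_i(B)|.
\]

Additivity and equal global impact of users together imply this axiom, as they make $s(A+B)$ the midpoint of $s(A)$ and $s(B)$.

\section{Results}

Our benchmark is Theorem 1 of Berganti\~{n}os and Moreno-Ternero (2025c).

\begin{proposition}\label{old}
$(a)$ Additivity and null artists characterize the decomposable indices.

$(b)$ Adding equal individual impact of similar users characterizes the user-independent ones.

$(c)$ Adding equal global impact of users instead characterizes the aggregate-invariant ones.
\end{proposition}

To state what happens under betweenness, we define a family of maps that turn an index into shares. Let $\theta$ be one of the functions
\[
\theta(u)=u,\qquad \theta(u)=\frac{\sinh(\kappa u)}{\kappa}\quad(\kappa\in\mathbb{C}\setminus\{0\}),\qquad \theta(u)=\sigma(u),
\]
where $\sigma$ is the Weierstrass sigma function of a lattice, and assume $\theta(1)\neq0$. In the first case set $\kappa=0$. Take an ordered partition of $N$ into classes, with a single class if $\theta=\sigma$. Take complex numbers $z_i$ and $c_i\neq0$ for $i\in N$, with $\theta(z_i-z_k)\neq0$ for distinct $i,k$ in the same class. For $i\neq k$, let
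\begin{equation}\label{rho}
\rho_{ik}(\alpha)=\frac{c_k}{c_i}\,\frac{\theta(\alpha)}{\theta(1-\alpha)}\times
\begin{cases}
\dfrac{\theta(z_i-z_k+\alpha-1)}{\theta(z_i-z_k+\alpha)}&\text{if $i,k$ are in the same class,}\\[2mm]
e^{\kappa}&\text{if the class of $i$ comes earlier,}\\
e^{-\kappa}&\text{if the class of $i$ comes later.}
\end{cases}
\end{equation}
The parameters are \textbf{admissible} if every $\rho_{ik}$ is finite, real and positive on $(0,1)$. We show in the Appendix that, for $n\geq3$, each $\rho_{ik}$ then increases strictly from $0$ to $\infty$. For $X\in\mathbb{R}^N_+\setminus\{0\}$, let $\Phi_i(X)$ be the solution $\alpha$ of
\begin{equation}\label{Phi}
X_i=\sum_{k\neq i}\rho_{ik}(\alpha)X_k,
\end{equation}
with $\Phi_i(X)=0$ if $X_i=0$, and $\Phi_i(X)=1$ if all the other coordinates vanish. We also show that these numbers add up to one. We call $\Phi$ a \textbf{secular map}, after the second instance below.

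\begin{example}\label{ex}\rm
$(i)$ Let $\theta(u)=u$, with singleton classes and $c_i>0$. Then $\Phi_i(X)=c_iX_i/\sum_kc_kX_k$.

$(ii)$ Let $\theta(u)=u$, with one class, $c_i=1$, and real numbers $z_i$ at distance at least one from each other. For positive $X$, the numbers $z_i+\Phi_i(X)$ are the roots $u$ of
\[
\sum_{k\in N}\frac{X_k}{u-z_k}=\sum_{k\in N}X_k .
\]
This is the secular equation for the eigenvalues of a rank-one perturbation of a diagonal matrix (e.g., Golub, 1973).

$(iii)$ Let $\theta(u)=\sinh(\kappa u)/\kappa$ with $\kappa=-\frac12\ln2$, singleton classes in their natural order, and $c_i=1$. If $\sum_kX_k=1$, then
\[
\Phi_i(X)=\log_2\frac{1+X_1+\dots+X_i}{1+X_1+\dots+X_{i-1}}.
\]
\end{example}

Our main result is the following.

\begin{theorem}\label{main}
Let $n\geq3$, and let $I$ satisfy minimal anonymity. Then $I$ satisfies betweenness and null artists if and only if there are a decomposable index $D$ and a secular map $\Phi$ such that $s(A)=\Phi(D(A))$ for every problem $A$.
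\end{theorem}

Thus, under these assumptions, adding scores across users is a consequence of ordinal comparisons of each artist's own share. The only new freedom lies in the finitely many parameters of $\Phi$. Our second result gives three conditions that remove this freedom, in parallel with Proposition \ref{old}.

\begin{theorem}\label{linear}
The following statements hold:

$(a)$ Let $n\geq3$, and let $I$ satisfy minimal anonymity. Then $I$ satisfies betweenness, null artists and symmetry if and only if it is equivalent to a decomposable index with $d(i,j,x)=d(k,j,x)$ whenever $x_i=x_k$.

$(b)$ Let $n\geq3$. An index $I$ satisfies betweenness, null artists and equal individual impact of similar users if and only if $I(A)=\gamma(m)D(A)$ for all $A$, where $D$ is a user-independent decomposable index and $\gamma$ is a positive function of the number of users.

$(c)$ For any $n$, an index satisfies betweenness, null artists and equal global impact on shares if and only if it is equivalent to an aggregate-invariant decomposable index.
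\end{theorem}

The axioms in $(b)$ and $(c)$ are implied by those in the corresponding parts of Proposition \ref{old}, and they yield the same rewards. Minimal anonymity and the bound $n\geq3$ do not appear in Proposition \ref{old}. The next result shows that the former cannot be removed from Theorem \ref{main} or Theorem \ref{linear}$(a)$, nor the latter from Theorem \ref{linear}$(a)$ or $(b)$.

\begin{proposition}\label{tight}
$(a)$ Let $\mathbb{M}$ be countable and $n\geq3$. Some index satisfies betweenness, null artists and symmetry, but its shares are not of the form in Theorem \ref{main}.

$(b)$ Let $n=2$. The index $I_i=T_i^2$ satisfies minimal anonymity, betweenness, null artists, symmetry and equal individual impact of similar users, but it is not equivalent to a decomposable index.
\end{proposition}

\section{Connections to the literature}

Berganti\~{n}os and Moreno-Ternero (2026) describe the decomposable indices as the most general family studied in this model. They obtain sub-families of it by adding monotonicity axioms to additivity and null artists. Theorem \ref{main} goes in the other direction by weakening additivity.

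Berganti\~{n}os and Moreno-Ternero (2025a) use \textit{pairwise homogeneity}: if $t_{ij}=\lambda t_{kj}$ for all $j$, then $I_i=\lambda I_k$. They show that this axiom and additivity characterize the \textit{weighted} indices, $d(i,j,x)=\omega(j,x)x_i$. Adding equal individual impact of similar users gives pro-rata, and adding equal global impact of users gives user-centric. Pairwise homogeneity is preserved by equivalence, and it implies null artists and symmetry. Hence, for $n\geq3$, adding it to the three parts of Theorem \ref{linear} characterizes the rewards of the weighted, pro-rata and user-centric indices, respectively.

Outside streaming, the closest results are those of Billot et al. (2005) and Hamze Bajgiran and Owhadi (2021). They require the \textit{vector} assigned to a union to be a strict convex combination of the vectors assigned to its parts. They deduce a weighted-average formula when the range is not contained in a line. The latter paper needs no anonymity, and neither needs an analogue of null artists. Their axiom places $s(A+B)$ on a segment, whereas betweenness only places it in a box. Example \ref{ex} shows that the two requirements have different solutions.

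Several ideas in our proofs are borrowed. Representing a function that satisfies betweenness by one linear equation per level, as in (\ref{Phi}), is familiar from Dekel (1986) and Chew (1989). The level sets of the $n$ shares form what geometers call a linear web with an abelian relation. For smooth webs, the link with algebraic curves is classical: see Graf and Sauer (1924) for plane cubics, and Pereira and Pirio (2015) for the converse of Abel's theorem. That theory suggested formula (\ref{rho}) and Example \ref{ex}$(iii)$, and Lemma \ref{class} can be read as an explicit version of it in our setting. We prove that lemma using a determinant of Frobenius (1882). Here, shares are defined only on discrete data, so the web and its smoothness have to be derived from the axioms.

\section{The current debate in the music industry}

Berganti\~{n}os and Moreno-Ternero (2025c) describe two recent reforms. In their model of Spotify's method, artists with fewer than $1000$ streams receive nothing, and they note that the resulting index is not additive. Deezer doubles the weight of artists with over $1000$ streams from at least $500$ listeners.

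Both provisions, applied to pro-rata, violate betweenness. Take two disjoint simple problems, each with $800$ users devoted to artist $1$ and $1200$ devoted to artist $2$. In each, artist $1$ obtains nothing under the threshold and $25\%$ under the boost. After pooling, that artist obtains $40\%$ under either. Hence no rescaling of these indices is additive.

Theorem \ref{linear}$(a)$ shows that the difficulty is general. With three or more artists, a method that ignores the names of users and satisfies symmetry and null artists must violate betweenness unless it is equivalent to a decomposable index. Thresholds and caps applied user by user, such as those proposed by Berganti\~{n}os and Moreno-Ternero (2025c), comply with betweenness as long as every user keeps a positive total score.

\section{Discussion}

For three or more artists, we have described all the rewards that satisfy betweenness, null artists and minimal anonymity. They are secular transformations of decomposable indices, and symmetry makes them proportional to a decomposable index.

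We have not studied the axiom of equal impact of artists, also considered by Berganti\~{n}os and Moreno-Ternero (2025c), which compares problems with different sets of artists. Nor have we classified the solutions of betweenness with weak inequalities. That version admits further methods, such as giving everything to the lowest-numbered artist with some stream.

\section{Appendix}

\subsection{Proof of Theorem \protect\ref{main}}

Let $n\geq3$. Lemmas \ref{basic}--\ref{class} solve a functional equation. Lemma \ref{simple} derives that equation from the axioms on simple problems, and Lemma \ref{extend} passes to all problems. In the proofs of these lemmas, the labels $1,2,3$ stand for any three distinct artists.

For $S\subset N$ with $|S|\geq2$, let $\Delta_S$ be the set of positive vectors in $\mathbb{R}^S$ whose coordinates add up to one. Given functions $\rho_{ik}:(0,1)\to(0,\infty)$ for $i\neq k$, and $\ba\in(0,1)^S$, let $K(\ba)$ be the $S\times S$ matrix with zero diagonal and off-diagonal entries $\rho_{ik}(\alpha_i)$. By the Perron--Frobenius theorem, its spectral radius is a simple eigenvalue with positive left and right eigenvectors. It is the only eigenvalue with a positive eigenvector, and it increases strictly with the entries.

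We say that $\rho=(\rho_{ik})$ is \textbf{balanced} if each $\rho_{ik}$ is continuous, $\rho_{ik}(0+)=0$, and
\[
\det(\Id-K(\ba))=0\qquad\text{for all such $S$ and all }\ba\in\Delta_S .
\]
For $X\in\mathbb{R}^N$, write $\ell_i^\alpha(X)=X_i-\sum_{k\neq i}\rho_{ik}(\alpha)X_k$.

\begin{lemma}\label{basic}
Let $\rho$ be balanced.

$(i)$ Each $\rho_{ik}$ increases strictly from $0$ to $\infty$, so (\ref{Phi}) defines a map $\Phi$. For $\alpha\in(0,1)$, $\Phi_i(X)-\alpha$ has the sign of $\ell_i^\alpha(X)$. In particular, $\Phi$ is continuous.

$(ii)$ For $\ba\in\Delta_S$, the matrix $K(\ba)$ has spectral radius one.

$(iii)$ $\sum_i\Phi_i=1$, and $\Phi(X)=\Phi(X')$ if and only if $X$ and $X'$ are proportional.

$(iv)$ If $D$ is decomposable, the shares $\Phi\circ D$ satisfy betweenness and null artists.
\end{lemma}

\begin{proof}
For $|S|=2$, the determinant condition reads
\begin{equation}\label{rec}
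\rho_{ik}(\alpha)\rho_{ki}(1-\alpha)=1 .
\end{equation}
Put $f=\rho_{12}$, $p=\rho_{13}$ and $q=\rho_{12}/\rho_{32}$. Expand the determinant for $S=\{1,2,3\}$ at $(\alpha,1-\alpha-\beta,\beta)$, apply (\ref{rec}) to the second row, and multiply by $f(\alpha+\beta)$. This gives
\begin{equation}\label{add}
\begin{split}
f(\alpha+\beta)-f(\alpha)={}&p(\alpha)\,[\rho_{31}(\beta)f(\alpha+\beta)+\rho_{32}(\beta)]\\
&+q(\alpha+\beta)\,[\rho_{31}(\beta)f(\alpha)+\rho_{32}(\beta)].
\end{split}
\end{equation}
The right side is positive, and $f(1-)=\infty$ by (\ref{rec}). This proves $(i)$.

We prove $(ii)$ by induction on $|S|$. Delete the last row and column of $K(\ba)$ to obtain $K'$. Its spectral radius is below one. This is clear if $|S|=2$. Otherwise, normalizing the remaining coordinates of $\ba$ raises the entries and gives radius one. Let $y$ be the last column of $K(\ba)$ without its last entry. The vector $v=((\Id-K')^{-1}y,1)$ is positive and satisfies all but the last equation of $K(\ba)v=v$. It satisfies the last one because the determinant vanishes.

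For $(iii)$, note that $X$ and $\Phi(X)$ have the same support $S$, and we may assume $|S|\geq2$. On $S$ we have $K(\Phi(X))X=X$. So this matrix has radius one, and it determines $X$ up to a factor. If $\sum_i\Phi_i(X)\neq1$, normalizing $\Phi(X)$ would change the radius, contrary to $(ii)$.

For $(iv)$, use the sign property and the linearity of $\ell_i^\alpha$. The extreme shares are covered by noting that $\Phi_i(X)=0$ exactly when $X_i=0$, and $\Phi_i(X)=1$ exactly when all other coordinates vanish.
\end{proof}

\begin{lemma}\label{ode}
Let $\rho$ be balanced. Each $\rho_{ik}$ is analytic on a neighborhood of $[0,1)$. Write $\rho_{ik}(\alpha)=a_{ik}\alpha+a^*_{ik}\alpha^2+\cdots$. There are constants $b_{ikl}$, alternating in their subscripts, such that for distinct $i,k,l$,
\begin{align}
\rho_{ik}'&=2\rho_{il}(a_{li}\rho_{ik}+a_{lk})+a_{ik}+b_{ikl}\rho_{ik}-a_{ki}\rho_{ik}^2,\label{E}\\
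2a^*_{ik}&=2a_{il}a_{lk}+b_{ikl}a_{ik},\label{second}\\
(\rho_{ik}')^2&=(a_{ik}+b_{ikl}\rho_{ik}-a_{ki}\rho_{ik}^2)^2
+4\rho_{ik}(a_{li}\rho_{ik}+a_{lk})(a_{kl}\rho_{ik}+a_{il}).\label{quartic}
\end{align}
\end{lemma}

\begin{proof}
Being monotone, $f$ is differentiable at some point. At that point, (\ref{add}) shows that $\rho_{31}(\beta)$ and $\rho_{32}(\beta)$ are $O(\beta)$. By (\ref{add}) again, every $\rho_{ik}$ is locally Lipschitz. Choose a sequence $\beta\to0$ along which each $\rho_{ik}(\beta)/\beta$ has a limit $a_{ik}\geq0$. Then, almost everywhere,
\begin{equation}\label{first}
f'=(p+q)L,\qquad L=a_{31}f+a_{32}.
\end{equation}
So the six functions of a triple of artists are locally Lipschitz solutions of an analytic system of differential equations. They are therefore analytic on $(0,1)$. As $f$ is not constant, $a_{31}+a_{32}>0$, whence $L>0$ and $f'>0$.

Write (\ref{add}) for two different values of $\alpha$. This is a linear system in $\rho_{31}(\beta)$ and $\rho_{32}(\beta)$, with coefficients analytic near $\beta=0$. Its determinant at $\beta=0$ is nonzero, because $p+q>0$ and $f$ is injective. Hence these functions extend analytically across $0$.

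Let $L^*=a^*_{31}f+a^*_{32}$. The terms in $\beta^2$ in (\ref{add}) give
\[
\tfrac12f''=a_{31}pf'+q'L+(p+q)L^* .
\]
Together with the derivative of (\ref{first}), this yields
\[
(q'-p')L=(q-p)a_{31}f'-2(p+q)L^*.
\]
Define $G$ on $(0,\infty)$ by $G(f)=(q-p)L$. By (\ref{first}), the last equation becomes
\begin{equation}\label{G}
(a_{31}r+a_{32})G'(r)-2a_{31}G(r)=-2(a^*_{31}r+a^*_{32}).
\end{equation}
Differentiating twice gives $G'''=0$. Moreover, by (\ref{first}),
\begin{equation}\label{two}
f'=2pL+G(f)=2qL-G(f).
\end{equation}
Letting $\alpha\to0$ gives $G(0)=a_{12}$. As $\alpha\to1$, we have $f'/f^2=\rho_{21}'(1-\alpha)\to a_{21}$ and $qL/f^2=L/(f\rho_{32})\to0$. Hence
\[
G(r)=a_{12}+b_{123}r-a_{21}r^2
\]
for a constant $b_{123}$. This proves (\ref{E}), and the terms of first order in (\ref{E}) give (\ref{second}).

Divide $f'=2qL-G(f)$ by $f^2$ and use (\ref{rec}). Comparing the result with (\ref{E}) for $(2,1,3)$ shows that $b_{213}=-b_{123}$. Substituting $G$ in (\ref{G}) gives
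\[
2a^*_{31}=2a_{32}a_{21}+b_{123}a_{31},\qquad 2a^*_{32}=2a_{31}a_{12}-b_{123}a_{32}.
\]
Compare these with (\ref{second}). Since $b_{321}=-b_{312}$ and $a_{31}+a_{32}>0$, we get $b_{312}=b_{123}$. So $b$ is alternating.

Finally, let $F(r,y)=y^2(a_{31}r+a_{32})+yG(r)-r(a_{23}r+a_{13})$. Equations (\ref{E}) for $(1,2,3)$ and $(1,3,2)$ say that $f'=F_y(f,p)$ and $p'=-F_r(f,p)$. Thus $F(f,p)$ is constant, and it equals $F(0,0)=0$. Squaring $f'=2pL+G(f)$ now gives (\ref{quartic}).
\end{proof}

\begin{lemma}\label{class}
The family $\rho$ is balanced if and only if it is given by (\ref{rho}) with admissible parameters.
\end{lemma}

\begin{proof}
Let $\chi(u)=\theta(u-1)/\theta(u)$, so that $\chi(1-u)=1/\chi(u)$.

\textit{Sufficiency.} The formula of Frobenius (1882), with its hyperbolic and rational limits, states that
\[
\det\left[\frac{\theta(x_i-y_k+\lambda)}{\theta(\lambda)\theta(x_i-y_k)}\right]_{i,k}
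=\frac{\theta\big(\lambda+\sum_i(x_i-y_i)\big)}{\theta(\lambda)}\,
\frac{\prod_{i<k}\theta(x_i-x_k)\theta(y_k-y_i)}{\prod_{i,k}\theta(x_i-y_k)}.
\]
Take $\lambda=-1$, $x_i=z_i+\alpha_i$ and $y_k=z_k$ for $i,k\in S$. Then $\det[\chi(z_i-z_k+\alpha_i)]$ vanishes identically, as a meromorphic function, on $\sum_i\alpha_i=1$. Divide row $i$ by $\chi(\alpha_i)$ and conjugate by the diagonal matrix of the $c_i$. With one class, the result is $\Id-K(\ba)$. With several classes, add $r\tau/\kappa$ (or $r\tau$, if $\kappa=0$) to the $z_i$ of the $r$-th class and let $\tau\to+\infty$. The values of $\chi$ across classes tend to the constants in (\ref{rho}). Finally, $\rho_{ik}(0)=0$ because $\theta(0)=0$ and the denominators do not vanish at $\alpha=0$.

\textit{Necessity.} We use the classical solution of $(f')^2=Q(f)$, for $f$ nonconstant and $Q$ a polynomial of degree at most four (see Whittaker and Watson, 1927, Chapter XX). Regard $Q$ as having four roots on the Riemann sphere. If one of them is simple, $f$ is a M\"obius transform of $\wp(\alpha-\alpha_0)$, where $\wp=-(\log\theta)''$ for one of our three kinds of $\theta$. Otherwise $Q$ is a square, so $f$ solves a Riccati equation with constant coefficients and is a M\"obius transform of $e^{2\kappa\alpha}$ or of $\alpha$. In that case take $\theta(u)=\sinh(\kappa u)/\kappa$ or $\theta(u)=u$. In all cases, $f$ is meromorphic on $\mathbb{C}$ and its group of periods is the set $\Lambda$ of zeros of $\theta$.

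By (\ref{quartic}), this applies to each $\rho_{ik}$. By (\ref{two}), every period of $\rho_{12}$ is a period of $\rho_{13}$. By (\ref{rec}), it is a period of $\rho_{21}$. So $\Lambda$, and hence $\theta$, is the same for all pairs. Since $f(0)=0$ and $f(1)=\infty$, we have $1\notin\Lambda$.

Recall that $\wp(u)-\wp(v)=-\theta(u+v)\theta(u-v)/(\theta(u)\theta(v))^2$. Thus a linear combination of $\theta(u)^2$ and $\theta(u)^2\wp(u)$ that vanishes at $v$ is a multiple of $\theta(u+v)\theta(u-v)$. Using the zero at $0$ and the pole at $1$, we obtain
\[
\rho_{ik}(\alpha)=-C_{ik}\,\frac{\chi_{ik}(\alpha)}{\chi(\alpha)},\qquad C_{ik}\neq0 .
\]
Here $\chi_{ik}(\alpha)=\chi(\alpha+z_{ik})$ in the case of a simple root, with $z_{ik}=1-2\alpha_0$, and $\chi_{ik}=1$ in the other case. In the first case we call $i$ and $k$ \textit{linked}; then $z_{ik}\notin\Lambda$, since $\rho_{ik}$ is not constant. If $\theta=\sigma$, all pairs are linked. By (\ref{rec}), being linked is symmetric, and $z_{ki}\equiv-z_{ik}$ modulo $\Lambda$.

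Let $1$ and $2$ be linked. The map $\alpha\mapsto1-z_{12}-\alpha$ preserves $f$ and changes the sign of $f'$. So (\ref{two}) gives $p(1-z_{12}-\alpha)=-q(\alpha)$, that is,
\begin{equation}\label{link}
C_{13}C_{32}\,\chi_{13}(1-z_{12}-\alpha)\,\chi_{32}(\alpha)=C_{12}.
\end{equation}
Hence $3$ is linked to both of $1,2$ or to neither. If it is linked to both, $\chi(\alpha+z_{32})/\chi(\alpha+z_{12}-z_{13})$ is constant, and comparing poles gives $z_{12}\equiv z_{13}+z_{32}$. Therefore the links partition $N$ into classes, and we can choose representatives $z_{ik}=z_i-z_k$ within each class. This only changes the constants $C_{ik}$.

Now $C_{ik}C_{ki}=1$ by (\ref{rec}). Let $H_{ikl}=C_{ik}C_{kl}C_{li}$. By (\ref{link}), $H_{ikl}=1$ if two of the three artists are linked. If no two are, put $\psi(\alpha)=\theta(\alpha)/\theta(1-\alpha)$. Equation (\ref{first}) and direct differentiation give, respectively,
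\[
\psi'=\psi'(0)(1+H_{ikl}\psi)(1+\psi/H_{ikl}),\qquad
\psi'=\psi'(0)(1+2\psi\cosh\kappa+\psi^2).
\]
So $H_{ikl}=e^{\pm\kappa}$. This number is positive, because $C_{ik}=\rho_{ik}(1/2)$ for pairs that are not linked.

If $\kappa=0$, or if there are at most two classes, order the classes arbitrarily. Otherwise $e^\kappa$ is positive and, as $1\notin\Lambda$, different from one. Put the class of artist $1$ first. Among the other classes, let that of $k$ precede that of $l$ when $H_{1kl}=e^\kappa$. The identity $H_{klh}=H_{1kl}H_{1lh}H_{1hk}$ shows that this does not depend on the representatives. It also shows transitivity, since $H_{klh}\neq e^{\pm3\kappa}$.

Let $E_{ik}$ be $1$, $e^\kappa$ or $e^{-\kappa}$ according as the class of $i$ equals, precedes or follows that of $k$. The ratios $C_{ik}/E_{ik}$ have product one around every triangle through artist $1$. They are therefore of the form $c_k/c_i$, which is (\ref{rho}).
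\end{proof}

Lemmas \ref{basic} and \ref{class} prove the ``if'' part of Theorem \ref{main}. For the converse, let $I$ satisfy minimal anonymity, betweenness and null artists. A \textbf{reference problem} is a simple problem with users in $\mathbb{M}_0$. We use repeatedly that a bound on $s_i$, weak or strict, that holds in each of several disjoint problems also holds in their sum.

\begin{lemma}\label{simple}
There is a balanced $\rho$ whose map $\Phi$ satisfies $s(B)=\Phi(T(B))$ for every reference problem $B$.
\end{lemma}

\begin{proof}
Write $\bar s(T)$ for the shares in a reference problem with stream vector $T$. By betweenness, $\bar s(hT)=\bar s(T)$ for positive integers $h$. So $\bar s$ extends to $\mathbb{Q}^N_+\setminus\{0\}$, where it still satisfies betweenness for sums and null artists.

For rational $r>0$, let $\varphi_{ik}(r)=\bar s_i(re_i+e_k)$. This function is strictly increasing, takes values in $(0,1)$, and satisfies $\varphi_{ik}(r)+\varphi_{ki}(1/r)=1$. Let $\varepsilon_{ik}=\inf\varphi_{ik}$.

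\textit{Step 1: every $\varepsilon_{ik}$ is zero.} If $T$ has support $\{1,2,3\}$, then, with $i,k$ in this set,
\begin{equation}\label{bounds}
\min_{k\neq i}\varphi_{ik}\Big(\frac{T_i}{2T_k}\Big)\leq\bar s_i(T)\leq\min_{k\neq i}\varphi_{ik}\Big(\frac{T_i}{T_k}\Big).
\end{equation}
For the first bound, split $T$ into the two vectors $\frac12T_ie_i+T_ke_k$. For the second, split off the third artist.

Suppose that the largest of the six numbers $\varepsilon_{ik}$, say $\varepsilon=\varepsilon_{13}$, is positive. Note that $\varepsilon<1$. Adding the upper bounds at $T=(\delta^2,\delta,1)$ and letting $\delta\to0$ gives $\varepsilon\leq\varepsilon_{12}+\varepsilon_{23}$.

If $\varepsilon_{23}=\varepsilon$, add the lower bounds at $T=(r\delta,\delta,1)$ and let $\delta\to0$. This gives
\[
\min\{\varphi_{12}(r/2),\varepsilon\}+\min\{1-\varphi_{12}(2r),\varepsilon\}\leq\varepsilon .
\]
Both terms are positive, so neither equals $\varepsilon$. Hence $\varphi_{12}(r/2)+1-\varphi_{12}(2r)\leq\varepsilon$. Letting $r\to0$ gives $1\leq\varepsilon$, which is false.

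If $\varepsilon_{23}<\varepsilon$, fix $r$ with $\varphi_{23}(2r)<\varepsilon$. Add the lower bounds at $T=(\delta,r,1)$ and let $\delta\to0$. This gives
\[
\varepsilon_{12}+\min\{1-\varepsilon_{12},\varphi_{23}(r/2)\}\leq\varepsilon .
\]
This is false, because $\varepsilon<1$ and $\varphi_{23}(r/2)>\varepsilon_{23}\geq\varepsilon-\varepsilon_{12}$.

\textit{Step 2: construction of $\rho$.} By Step 1, $\inf\varphi_{ik}=0$ and $\sup\varphi_{ik}=1$. So, for $\alpha\in(0,1)$, the number $\rho_{ik}(\alpha)=\sup\{r:\varphi_{ik}(r)<\alpha\}$ is positive and finite. For positive rationals $r<\rho_{ik}(\alpha)<r'$, we have $\varphi_{ik}(r)<\alpha<\varphi_{ik}(r')$. The last inequalities persist near $\alpha$, so $\rho_{ik}$ is continuous. Also $\rho_{ik}(0+)=0$, since $\varphi_{ik}>0$.

Suppose that $T$ is rational and $\ell_i^\alpha(T)>0$. Then $T$ is a multiple of $e_i$, or a sum of rational vectors $y_ke_i+T_ke_k$ with $T_k>0$ and $y_k>\rho_{ik}(\alpha)T_k$. Hence $\bar s_i(T)>\alpha$. In the same way, $\ell_i^\alpha(T)<0$ implies $\bar s_i(T)<\alpha$.

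Let $\ba\in\Delta_S$, and suppose that the spectral radius of $K(\ba)$ is not one. Take a rational $T$ with support $S$ close to a positive eigenvector. The numbers $\ell_i^{\alpha_i}(T)$, $i\in S$, are then all positive or all negative. This contradicts $\sum_{i\in S}\bar s_i(T)=1$. So $\rho$ is balanced, and $\bar s=\Phi$ by Lemma \ref{basic}$(i)$.
\end{proof}

An arbitrary problem need not have any replica, because the index may treat its users differently from all others. We therefore measure it against reference problems.

\begin{lemma}\label{extend}
There is a decomposable index $D$ such that $s=\Phi\circ D$, and $D(B)=T(B)$ for every reference problem $B$.
\end{lemma}

\begin{proof}
For a reference problem $B$, write $\ell_i^\alpha(B)$ for $\ell_i^\alpha(T(B))$.

\textit{Step 1: generic levels.} For $\ba\in\Delta_N$, let $v(\ba)\in\Delta_N$ and $u(\ba)$ be positive right and left fixed vectors of $K(\ba)$. The map $v$ is a homeomorphism of $\Delta_N$, with inverse $\Phi$. So the points $\ba$ at which the coordinates of $v(\ba)$ are linearly dependent over $\mathbb{Q}$ form a meagre set. By Baire's theorem, there is $\ba^*\in\Delta_N$ such that $\mathcal{A}=(\ba^*+\mathbb{Q}^N)\cap\Delta_N$ avoids this set. The $i$-th coordinates of the points of $\mathcal{A}$ form the set $J_i=(\alpha_i^*+\mathbb{Q})\cap(0,1)$.

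Let $\ba\in\mathcal{A}$ and $X\in\mathbb{R}^N$. By Kronecker's theorem, $X+\tau v(\ba)$ comes arbitrarily close to $\mathbb{Z}^N$ for arbitrarily large $\tau$. Apply $\Id-K(\ba)$, whose kernel is spanned by $v(\ba)$ and whose image is $u(\ba)^\perp$. We find that the vectors $(\ell_i^{\alpha_i}(B))_{i\in N}$ are dense in $u(\ba)^\perp$. In particular, the numbers $\ell_i^\alpha(B)$ are dense in $\mathbb{R}$ for $\alpha\in J_i$. Both statements remain true if $B$ must avoid a given finite set of users.

\textit{Step 2: thresholds.} Fix a problem $A$. Reference problems below are disjoint from $A$. Let $\alpha\in J_i$ and $\ell=\ell_i^\alpha$. We claim that
\[
\ell(B)<\ell(B')\ \text{ and }\ s_i(A+B)\geq\alpha\quad\text{imply}\quad s_i(A+B')>\alpha .
\]
By inserting a third problem with an intermediate value of $\ell$, we may assume that $B$ and $B'$ are disjoint. Choose a reference problem $C$ with new users such that $\ell(B+C)<0<\ell(B'+C)$. The share of $i$ in $(A+B)+(B'+C)$ exceeds $\alpha$. This problem is also $(A+B')+(B+C)$, and $s_i(B+C)<\alpha$. The claim follows.

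Hence there is a unique $g_i(\alpha)\in[-\infty,\infty]$ such that, for all $B$,
\begin{equation}\label{thr}
\begin{aligned}
\ell_i^\alpha(B)+g_i(\alpha)>0&\ \Longrightarrow\ s_i(A+B)>\alpha,\\
\ell_i^\alpha(B)+g_i(\alpha)<0&\ \Longrightarrow\ s_i(A+B)<\alpha .
\end{aligned}
\end{equation}
Since shares add up to one, Step 1 gives the following property.

\medskip
$(\ast)$ For $\ba\in\mathcal{A}$ and $Y\in u(\ba)^\perp$, the numbers $Y_i+g_i(\alpha_i)$ are neither all positive nor all negative.
\medskip

\textit{Step 3: the thresholds are finite.} Let $\lambda_i$ and $\mu_i$ be the infimum and supremum of $s_i(A+B)$ over $B$. If $0<s_i(B)<1$, then $0<s_i(A+B)<1$, and one more user devoted to $i$ raises this share. So $\lambda_i<\mu_i$. By (\ref{thr}), $g_i$ equals $+\infty$ below $\lambda_i$, is finite on $(\lambda_i,\mu_i)$, and equals $-\infty$ above $\mu_i$. Moreover, $g_i>-\infty$ below $\mu_i$ and $g_i<\infty$ above $\lambda_i$.

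For each $i$, we have $\mu_i+\sum_{k\neq i}\lambda_k\geq1$. Otherwise some $\ba\in\mathcal{A}$ has $\alpha_i>\mu_i$ and $\alpha_k>\lambda_k$ for $k\neq i$. Taking $Y_k$ very negative for $k\neq i$ then contradicts $(\ast)$. In the same way, if $\lambda_i>0$, then $\lambda_i+\sum_{k\neq i}\mu_k\leq1$. Thus $\lambda_1>0$ would give
\[
\lambda_1+\mu_2+\sum_{k\geq3}\mu_k\leq1\leq\lambda_1+\mu_2+\sum_{k\geq3}\lambda_k,
\]
which is impossible as $n\geq3$. So all $\lambda_i$ are $0$, all $\mu_i$ are $1$, and all thresholds are finite. By $(\ast)$,
\begin{equation}\label{lin}
\sum_{i\in N}u_i(\ba)g_i(\alpha_i)=0\qquad\text{for all }\ba\in\mathcal{A}.
\end{equation}

\textit{Step 4: solving (\ref{lin}).} Each $X\in\mathbb{R}^N$ gives a solution $g_i(\alpha)=\ell_i^\alpha(X)$. Different vectors give different solutions, since $\ell_i^\alpha(X)\to X_i$ as $\alpha\to0$. We show that the space of solutions has dimension at most $n$, so there are no others.

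Let $h$ be a positive integer with $1/h<\min_i\alpha_i^*$, and let $\mathcal{A}_h=(\ba^*+h^{-1}\mathbb{Z}^N)\cap\Delta_N$. Given a solution, write $\hat g_i(r)=g_i(\alpha_i^*+r/h)$. Impose the $n$ conditions $\hat g_2(0)=\dots=\hat g_n(0)=\hat g_1(1)=0$.

Since $u(\ba)$ is positive, if all but one of the terms in (\ref{lin}) vanish, so does the last. This gives $\hat g_1(0)=0$, then $\hat g_k(-1)=0$ for $k\neq1$, and then, as $n\geq3$, $\hat g_i(\pm1)=0$ for all $i$. Now suppose that $|r|\geq2$ and that $\alpha_i^*+r/h$ is the $i$-th coordinate of a point of $\mathcal{A}_h$. That point can be chosen so that its other displacements from $\ba^*$ are zero or of sign opposite to $r$, with at least two of them nonzero. They are then smaller than $|r|/h$ in absolute value. By induction on $|r|$, the solution vanishes at every coordinate of every point of $\mathcal{A}_h$.

If there were $n+1$ linearly independent solutions, they would be independent on a finite set of arguments. These arguments are all coordinates of points of a single $\mathcal{A}_h$. But a nontrivial combination of the solutions meets the $n$ conditions, a contradiction.

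So there is a unique $D(A)\in\mathbb{R}^N$ with $g_i(\alpha)=\ell_i^\alpha(D(A))$ for all $i$ and $\alpha\in J_i$. If $A$ is a reference problem, Lemma \ref{simple} gives $D(A)=T(A)$.

\textit{Step 5: $s(A)=\Phi(D(A))$.} Suppose that $D_i(A)<0$. Choose $B$ with $T_i(B)=0$ such that $X=D(A)+T(B)$ is positive outside $i$. Let $X^+$ be $X$ with its $i$-th coordinate replaced by zero. For $k\neq i$, we have $0<\Phi_k(X^+)<1$, and $\ell_k^\alpha(X)>\ell_k^\alpha(X^+)=0$ at $\alpha=\Phi_k(X^+)$. By continuity and (\ref{thr}), $s_k(A+B)>\Phi_k(X^+)$ for all $k\neq i$. These shares would add up to more than one. Hence $D(A)\geq0$.

If $D(A)=0$, then (\ref{thr}) gives $s(A+B)=s(B)$ for all $B$. This contradicts betweenness when $s(B)\neq s(A)$. So $D$ is an index.

Let $\alpha\in J_i$ with $\alpha<s_i(A)$. Whenever $\ell_i^\alpha(B)>0$, we have $s_i(A+B)>\alpha$, and so $\ell_i^\alpha(B)+g_i(\alpha)\geq0$. By density, $g_i(\alpha)\geq0$, that is, $\Phi_i(D(A))\geq\alpha$. Thus $s(A)\leq\Phi(D(A))$. Both vectors add up to one, so they are equal. In particular, $D$ satisfies null artists.

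\textit{Step 6: $D$ is additive.} Let $A$ and $A'$ be disjoint, $\alpha\in J_i$, $\ell=\ell_i^\alpha$ and $\eta>0$. Choose reference problems $B$ and $B'$, disjoint from each other and from $A+A'$, such that $\ell(B)+\ell(D(A))$ and $\ell(B')+\ell(D(A'))$ lie in $(0,\eta)$. Then $s_i(A+B+A'+B')>\alpha$. By (\ref{thr}) for $A+A'$,
\[
\ell(D(A+A'))\geq-\ell(B)-\ell(B')>\ell(D(A))+\ell(D(A'))-2\eta .
\]
Using $(-\eta,0)$ instead gives the reverse estimate. Letting $\eta\to0$ and then $\alpha\to0$ yields $D_i(A+A')=D_i(A)+D_i(A')$. So $D$ is decomposable, with $d(i,j,x)=D_i(N,\{j\},x)$.
\end{proof}

By Lemma \ref{class}, the map $\Phi$ in Lemma \ref{extend} is secular. This completes the proof of Theorem \ref{main}. \hfill$\Box$

\subsection{Proof of Theorem \protect\ref{linear}}

The ``if'' parts follow from Proposition \ref{old} and the remarks in Section 2.3. Indeed, betweenness, null artists, symmetry and equal global impact on shares are preserved by equivalence. Equal individual impact of similar users is preserved by a factor $\gamma(m)$.

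For the converses of $(a)$ and $(b)$ we need one more lemma.

\begin{lemma}\label{crit}
Let $n\geq3$, let $\rho$ be balanced, and put $r_{ik}=\rho_{ik}(1/2)$. Suppose that, for all distinct $i,k,l$, we have $\Phi_i=\Phi_k$ at $r_{ik}e_i+e_k+\tau e_l$ for infinitely many $\tau>0$. Then $\Phi_i(X)=w_iX_i/\sum_kw_kX_k$ for some positive vector $w$.
\end{lemma}

\begin{proof}
The common value of $\Phi_i$ and $\Phi_k$ lies in $(0,1/2)$ and decreases strictly with $\tau$. Eliminating $\tau$ from the two equations (\ref{Phi}) gives
\begin{equation}\label{sym}
(r_{ik}-\rho_{ik})\rho_{kl}=(1-r_{ik}\rho_{ki})\rho_{il}
\end{equation}
at infinitely many points of $[0,1/2]$. By analyticity, (\ref{sym}) holds on $[0,1)$. Differentiate it at $1/2$, where $\rho_{ki}'=\rho_{ik}'/r_{ik}^2>0$. We get $r_{ik}r_{kl}=r_{il}$, so $r_{ik}=w_k/w_i$ for a positive vector $w$. Replacing $\rho_{ik}$ by $\rho_{ik}/r_{ik}$ preserves balancedness, and it gives (\ref{sym}) with every $r_{ik}$ equal to one. It suffices to show that the new functions equal $\alpha/(1-\alpha)$.

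The terms in $\alpha$ in (\ref{sym}) give $a_{kl}=a_{il}$; call this number $a_l$. If $a_l=0$, then (\ref{E}) makes $\rho_{il}'$ an analytic multiple of $\rho_{il}$ near $0$, which forces $\rho_{il}=0$. So $a_l>0$. By (\ref{second}), the terms in $\alpha^2$ give
\[
a_l\big(a_i+\tfrac12b_{ikl}-a_k\big)=a_l\big(a_k-\tfrac12b_{ikl}-a_i\big),
\]
that is, $b_{ikl}=2(a_k-a_i)$. Summing over cyclic permutations gives $b_{ikl}=0$. So all the $a_l$ equal some $a>0$, and (\ref{quartic}) becomes $\rho_{ik}'=a(1+\rho_{ik})^2$. Hence $\rho_{ik}(\alpha)=a\alpha/(1-a\alpha)$, and $\rho_{ik}(1/2)=1$ gives $a=1$.
\end{proof}

\textit{Statement $(a)$.} Take $\Phi$ and $D$ from Lemma \ref{extend}. Let $A$ have a single user, with profile $e_i+e_k$. Then $s_i(A)=s_k(A)=1/2$, so $D(A)$ is a positive multiple of $r_{ik}e_i+e_k$. Add any number of users from $\mathbb{M}_0$ devoted to $l$. By symmetry, $i$ and $k$ keep equal shares. Thus Lemma \ref{crit} applies, and $I$ is equivalent to the decomposable index $(w_iD_i)_{i\in N}$. Symmetry in one-user problems gives the condition on $d$.

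\medskip
\textit{Statement $(b)$.} By equal individual impact of similar users, $I_i$ does not change when a user is replaced by a new one with the same streams of $i$. As $\mathbb{M}$ is infinite, $I_i$ depends only on the multiset of entries of row $i$, zeros included. So minimal anonymity holds with $\mathbb{M}_0=\mathbb{M}$. Take $\Phi$ and $D$ from Lemma \ref{extend}.

Suppose that each row of $A'$ is a rearrangement of the same row of $A$. Then $s(A+B)=s(A'+B)$ for every reference problem $B$ disjoint from both. By Lemma \ref{basic}$(iii)$, $D(A)+T$ and $D(A')+T$ are proportional for all nonzero $T\in\mathbb{Z}^N_+$. Hence $D(A)=D(A')$. In particular, $d(i,j,x)$ does not depend on $j$, and we write it as $d_i(x)$.

Let $x$ and $y$ be profiles with $x_i=y_i>0$, neither of them a multiple of $e_i$. Comparing the two-user problems with profiles $(x,\,y-y_ie_i)$ and $(y,\,x-x_ie_i)$ gives $d_i(x)=d_i(y)$. Comparing $(x_ie_i+e_k,\,e_l)$ with $(x_ie_i,\,e_k+e_l)$ gives $d_i(x_ie_i+e_k)=d_i(x_ie_i)$. So $D$ is user independent, and $d_i(x)=1$ whenever $x_i=1$.

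Consider a problem in which $T_i>0$ users stream $i$ once, $T_k>0$ other users stream $k$ once, and $T_l$ of all these users also stream $l$ once. Here $D=T$, and $I_i$ and $I_k$ do not depend on $T_l$. So $\Phi_i(T)/\Phi_k(T)$ does not depend on $T_l$ for $0\leq T_l\leq T_i+T_k$. By homogeneity and continuity, this also holds for real $T$ supported on $\{i,k,l\}$ with $T_i,T_k>0$. The ratio is one at $r_{ik}e_i+e_k$, so Lemma \ref{crit} applies.

Replace $D_i$ by $w_iD_i$, which keeps $D$ user independent. Then $I(A)=\gamma(A)D(A)$ with $\gamma(A)>0$. Two problems with $m$ users have the same $\gamma$ if they share, up to order, a row $i$ with $D_i>0$. Starting from $A$, keep such a row and fill all the other rows with ones. Then fill that row with ones too. Neither step changes $\gamma$, so $\gamma$ depends only on $m$.

\medskip
\textit{Statement $(c)$.} The case $n=1$ is trivial. Let $A$ and $B$ be disjoint, with the same number of users. The axioms have two consequences:

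\begin{itemize}
\item[(M)] If at most two artists are streamed in $A+B$, then $s(A+B)=\frac12s(A)+\frac12s(B)$.
\item[(H)] If all users of $B$ are devoted to $i$, then $1-s_i(A+B)=\frac12(1-s_i(A))$.
\end{itemize}

\noindent
For (M), each of the two shares lies between its former values and is equidistant from them. For (H), betweenness gives $s_k(A+B)\leq s_k(A)$ for $k\neq i$. So the two sums in the axiom are $2(s_i(A+B)-s_i(A))$ and $2(1-s_i(A+B))$.

We first show that $s=T/m$ in every simple problem. Suppose that only $i$ and $k$ are streamed. If $T_i=T_k$, split the problem into pairs to get $s_i=1/2$. By (M), disjoint problems with $(T_i,T_k)$ equal to $(h,m-h)$ and $(m-h,h)$ therefore give $i$ shares that add up to one. It follows that the share of $i$ is a function $\pi_m(h)$ of $m$ and $h=T_i$. By (M) again,
\[
\pi_m(h-1)+\pi_m(h+1)=2\pi_{2m}(2h)=2\pi_m(h).
\]
As $\pi_m(0)=0$ and $\pi_m(m)=1$, we get $\pi_m(h)=h/m$.

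Now let $A$ be any simple problem with $r=m-T_i>0$. Double the number of users $h$ times, always adding users devoted to $i$, and call the result $A_h$. By (H), $1-s_i(A)=2^h(1-s_i(A_h))$. Split $A_h$ into $r$ problems whose sizes differ by at most one, each with exactly one user not devoted to $i$. In each of them, $1-s_i$ is the reciprocal of the size. By betweenness, $2^h(1-s_i(A_h))\to r/m$ as $h\to\infty$. So $s_i(A)=T_i/m$.

Let $n\geq3$. Minimal anonymity holds with $\mathbb{M}_0=\mathbb{M}$, and the map in Lemma \ref{simple} is $\Phi(X)=X/\sum_kX_k$. So $I$ is equivalent to the index $D$ of Lemma \ref{extend}. Let $A$ have one user, put $W=\sum_kD_k(A)$, and choose $i$ with $s_i(A)<1$. Adding a user devoted to $i$ multiplies $1-s_i$ by $W/(W+1)$. By (H), $W=1$. Hence $D$ is aggregate invariant.

Let $n=2$. Define an aggregate-invariant decomposable index $D$ by $d(i,j,x)=s_i(N,\{j\},x)$. By (M), $s=D/m$ whenever $m$ is a power of two. Suppose that $s(A)\neq D(A)/m$ for some $A$, say $s_1(A)>D_1(A)/m$. Choose a large simple problem $B$, disjoint from $A$, such that the size of $A+B$ is a power of two and $D_1(A)/m<s_1(B)<s_1(A)$. Then $s_1(A+B)$ is a strict convex combination of $D_1(A)/m$ and $s_1(B)$. It is therefore below both $s_1(A)$ and $s_1(B)$, contrary to betweenness. \hfill$\Box$

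\subsection{Proof of Proposition \protect\ref{tight}}

$(a)$ Let $\mathbb{M}=\{1,2,\dots\}$. Give the users weights $\omega_1=3$, $\omega_2=\omega_3=2$ and $\omega_j=100^j$ for $j\geq4$. Start from the decomposable index that divides each user's weight equally among the artists that user streamed. Let $A_{jj'}$ be the two-user problem in which $j$ is devoted to artist $1$ and $j'$ to artist $2$. Change the shares of these artists at $A_{12}$ from $(0.6,0.4)$ to $(0.601,0.399)$, and change nothing else. Null artists and symmetry still hold.

Betweenness clearly holds when $A_{12}$ is the merged problem. Let $B$ be disjoint from $A_{12}$. Its heaviest user has more than $98\%$ of its weight, so every share in $B$ is within $0.02$ of $\{0,1,\frac12,\dots,\frac1n\}$. Such a share differs from both $0.6$ and $0.4$ by more than $0.04$. Moreover, $B$ has at least $2/7$ of the weight of $A_{12}+B$. So merging with $B$ moves each of the two original shares toward its value in $B$ by more than $0.01$. Betweenness therefore survives the change.

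Suppose that the new shares are $\Phi\circ D$, as in Theorem \ref{main}. Since $s(A_{42})=s(A_{43})$, Lemma \ref{basic}$(iii)$ gives $d(2,2,e_2)=d(2,3,e_2)$. Then $s(A_{12})=s(A_{13})$, which is false.

\medskip
$(b)$ With two artists, each share is a strictly increasing function of the artist's pro-rata share, so betweenness holds. The other axioms are immediate. An equivalent decomposable index would have $d(1,j,e_1)=d(2,j',e_2)$ for all $j\neq j'$. In a simple problem with $T=(2,1)$, it would give artist $1$ the share $2/3$, whereas $I$ gives $4/5$. \hfill$\Box$

\begin{thebibliography}{99}

\bibitem{Al} Alaei, S., Makhdoumi, A., Malekian, A., Peke\v{c}, S. (2022). Revenue-sharing allocation strategies for two-sided media platforms: pro-rata vs. user-centric. \textit{Management Science} 68.

\bibitem{BMa} Berganti\~{n}os, G., Moreno-Ternero, J.D. (2025a). Revenue sharing at music streaming platforms. \textit{Management Science}; arXiv:2310.11861.

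\bibitem{BMb} Berganti\~{n}os, G., Moreno-Ternero, J.D. (2025b). The Shapley index for music streaming platforms. arXiv:2411.07166.

\bibitem{BMc} Berganti\~{n}os, G., Moreno-Ternero, J.D. (2025c). New methods to compensate artists in music streaming platforms. arXiv:2510.25275.

\bibitem{BMd} Berganti\~{n}os, G., Moreno-Ternero, J.D. (2026). Monotonicity in streaming problems. arXiv:2610.25167.

\bibitem{Bi} Billot, A., Gilboa, I., Samet, D., Schmeidler, D. (2005). Probabilities as similarity-weighted frequencies. \textit{Econometrica} 73, 1125--1136.

\bibitem{Ch} Chew, S.H. (1989). Axiomatic utility theories with the betweenness property. \textit{Annals of Operations Research} 19, 273--298.

\bibitem{De} Dekel, E. (1986). An axiomatic characterization of preferences under uncertainty: weakening the independence axiom. \textit{Journal of Economic Theory} 40, 304--318.

\bibitem{Fr} Frobenius, G. (1882). \"Uber die elliptischen Functionen zweiter Art. \textit{Journal f\"ur die reine und angewandte Mathematik} 93, 53--68.

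\bibitem{Gh} Ghosh, A., Neoh, T.Y., Teh, N., Tyrovolas, G. (2025). Fraud-proof revenue division on subscription platforms. arXiv:2511.04465.

\bibitem{Go} Golub, G.H. (1973). Some modified matrix eigenvalue problems. \textit{SIAM Review} 15, 318--334.

\bibitem{GD} Gon\c{c}alves-Dosantos, J.C., Mart\'{\i}nez, R., S\'anchez-Soriano, J. (2024). Measures of relevance to the success of streaming platforms. arXiv:2403.08421.

\bibitem{GS} Graf, H., Sauer, R. (1924). \"Uber dreifache Geradensysteme in der Ebene, welche Dreiecksnetze bilden. \textit{Sitzungsberichte der Bayerischen Akademie der Wissenschaften}, 119--156.

\bibitem{HO} Hamze Bajgiran, H., Owhadi, H. (2021). Aggregation of models, choices, beliefs, and preferences. arXiv:2111.11630.

\bibitem{PP} Pereira, J.V., Pirio, L. (2015). \textit{An Invitation to Web Geometry}. Springer.

\bibitem{WW} Whittaker, E.T., Watson, G.N. (1927). \textit{A Course of Modern Analysis}, 4th edition. Cambridge University Press.

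\end{thebibliography}

\end{document}
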